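\documentclass{scrartcl}
\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage{enumerate}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\theoremstyle{remark}
\newtheorem{example}[definition]{Example}
\numberwithin{equation}{section}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\title{On Hirschfeld's problem for the alternating algorithm and for iterated Bregman projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\begin{abstract}
\noindent\textbf{\textsf{Abstract.}} We determine the uniformly convex and uniformly smooth Banach spaces $X$ for which the alternating algorithm converges for every pair of closed subspaces of $\ell_2(X)$. The answer is an Osgood condition $\int_0^1\mathrm{d}s/\Lambda_X(s)=\infty$ on a modulus which measures the failure of the Cauchy--Schwarz inequality for the Bregman distance. The same condition characterises the convergence of iterated Bregman projections and of the X-greedy algorithm. It holds for some spaces which are not isomorphic to a Hilbert space, it fails for some renormings of $\ell_2$, and it cannot be read off from the orders of the moduli of convexity and smoothness. Linear convergence for all pairs with closed sum is equivalent to $\Lambda_X(s)=O(s)$.
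\end{abstract}

\section{Introduction}

Let $X$ be a uniformly convex and uniformly smooth real Banach space. For a closed subspace $M$ and a point $x\in X$ we write $P_Mx$ for the unique point of $M$ nearest to $x$. Given two closed subspaces $M$ and $N$, the \emph{alternating algorithm} generates the sequence
\begin{equation}\label{eq:alt}
x_0:=x,\qquad x_{2n+1}:=(I-P_M)x_{2n},\qquad x_{2n+2}:=(I-P_N)x_{2n+1}.
\end{equation}
By a theorem of J.~von~Neumann~\cite{vN}, in a Hilbert space this sequence always converges to $x-P_{\overline{M+N}}x$. I.~Halperin obtained the analogue for finitely many subspaces in~\cite{Halperin}.

In 1958, R.~A.~Hirschfeld asked in~\cite{Hirschfeld} whether Hilbert spaces are the only spaces in which von~Neumann's theorem is true. V.~Klee~\cite{Klee} and W.~J.~Stiles~\cite{Stiles} found finite-dimensional counterexamples, and Stiles conjectured that, on the contrary, uniform convexity and uniform smoothness suffice. F.~Deutsch confirmed this in~\cite{Deutsch} for pairs with closed sum and asked whether this restriction is needed; see also~\cite{FL}. A.~Pinkus extended Deutsch's theorem as follows.

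\begin{theorem}[{Theorem~2.2 in~\cite{Pinkus}}]
If $M_1,\dots,M_r$ and $M_1+\dots+M_r$ are closed subspaces of a uniformly convex and uniformly smooth Banach space, then $((I-P_{M_r})\cdots(I-P_{M_1}))^nx$ converges to $x-P_{M_1+\dots+M_r}x$ for every $x$.
\end{theorem}

In~\cite{BM}, C.~Bargetz and E.~Medjic analysed~\eqref{eq:alt} as an iteration of Bregman projections in the dual space. They showed in particular that for closed sums the convergence is linear if $X$ is $2$-convex and $2$-smooth. As they point out, all such spaces are isomorphic to Hilbert spaces.

The alternating algorithm is closely related to greedy approximation, see~\cite{BK}. L.~K.~Jones proved in~\cite{Jones} that the pure greedy algorithm converges in Hilbert spaces. Its direct generalisation, the X-greedy algorithm, can diverge in a smooth Banach space by a result of E.~D.~Livshits~\cite{Livshits}. For the dual greedy algorithm, M.~Ganichev and N.~J.~Kalton~\cite{GK} established convergence in a large class of spaces.

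The question behind Hirschfeld's problem and Stiles' conjecture is which property of the norm is responsible for von~Neumann's theorem. In finite dimensions all sums are closed, so that the geometry plays no role. We therefore ask for convergence in the $\ell_2$-sum $\ell_2(X)$ of countably many copies of $X$, and in this form we answer the question completely. Let $j$ be the duality mapping and $D$ the Bregman distance of $\frac12\|\cdot\|^2$. Let $\Lambda_X(s)$ be the supremum of $|\langle j(x)-j(y),z-w\rangle|$ over all points of the unit ball with $D(x,y)\le s$ and $D(z,w)\le s$. Our main result, Theorem~\ref{thm:main}, states that \emph{the alternating algorithm converges for all pairs of closed subspaces of $\ell_2(X)$ and all starting points if and only if}
\begin{equation}\label{eq:osgood}
\int_0^1\frac{\mathrm{d}s}{\Lambda_X(s)}=\infty .
\end{equation}
This is a criterion for each individual norm. It also governs the case of finitely many subspaces, iterated Bregman projections and the X-greedy algorithm, and it holds for $X$ if and only if it holds for $X^*$. For convergence in $X$ itself it is sufficient but, as finite-dimensional spaces show, not necessary.

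It follows that Hirschfeld's problem has a negative answer even up to isomorphism: von~Neumann's theorem holds in certain Orlicz spaces which are not isomorphic to a Hilbert space. On the other hand, Stiles' conjecture fails for a renorming of $\ell_2$ which is $2$-convex and misses $2$-smoothness only by a logarithmic factor. Finally, we show that for the spaces $\ell_2(X)$ the assumptions in the above result of Bargetz and Medjic are necessary.

\section{Preliminaries and Notation}

Throughout, $X$ is a uniformly convex and uniformly smooth real Banach space of dimension at least two, with closed unit ball $B_X$ and unit sphere $S_X$. Its moduli of convexity and smoothness are
\begin{align*}
\delta_X(t)&=\inf\{1-\tfrac12\|x+y\|\colon x,y\in S_X,\ \|x-y\|\ge t\},\\
\rho_X(t)&=\sup\{\tfrac12(\|x+ty\|+\|x-ty\|)-1\colon x,y\in S_X\}.
\end{align*}
The space is \emph{$2$-convex} if $\delta_X(t)\ge ct^2$ and \emph{$2$-smooth} if $\rho_X(t)\le Ct^2$. The letters $c,C$ denote positive constants which may depend on the space and change from line to line, and $a\asymp b$ means $ca\le b\le Ca$. The spaces $X^*$ and $\ell_2(X)$ are again uniformly convex and uniformly smooth, see~\cite{Day}.

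For $1<p<\infty$ let $j_p\colon X\to X^*$ be the derivative of $\frac1p\|\cdot\|^p$. It is a homeomorphism. The mapping $j=j_2$ satisfies $\langle j(x),x\rangle=\|x\|^2=\|j(x)\|^2$ and $j(tx)=tj(x)$ for $t\in\mathbb R$, and its inverse is the corresponding mapping of $X^*$. On $\ell_2(X)$ it acts coordinatewise. For a closed subspace $M$ we have
\begin{equation}\label{eq:orth}
y=(I-P_M)x\quad\Longleftrightarrow\quad x-y\in M\ \text{ and }\ j(y)\in M^\perp .
\end{equation}

\begin{definition}
The \emph{Bregman distance} is $D_p(x,y)=\frac1p\|x\|^p-\frac1p\|y\|^p-\langle j_p(y),x-y\rangle$. The \emph{Bregman projection} $\Pi^p_Mx$ is the minimiser of $D_p(\cdot,x)$ on $M$. We write $D=D_2$ and
\[
\Delta(x,y)=D(x,y)+D(y,x)=\langle j(x)-j(y),x-y\rangle .
\]
\end{definition}

As in~\cite{BM}, we pass between the two kinds of projections by the decomposition theorem of Y.~Alber~\cite{Alber}. Applied in $X^*$, it reads
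\begin{equation}\label{eq:alber}
\Pi^p_M=j_p^{-1}\circ(I-P_{M^\perp})\circ j_p .
\end{equation}

\begin{lemma}
For $x,y,h\in X$ we have $D(x,y)=D(j(y),j(x))$ and
\begin{gather}
D(x+h,x)+D(x-h,x)=\tfrac12(\|x+h\|^2+\|x-h\|^2)-\|x\|^2,\label{eq:par}\\
\langle j(y)-j(x),h\rangle\le D(x+h,x)+D(x,y),\label{eq:three}\\
\Delta(\tfrac{x+y}2,y)\le D(x,y).\label{eq:mid}
\end{gather}
\end{lemma}

\begin{proof}
The two identities follow from the definition. The two sides of~\eqref{eq:three} differ by $D(x+h,y)\ge0$. The function $g(t)=D(y+t(x-y),y)$ is convex and nonnegative, so $\frac12g'(\frac12)\le g(1)$, which is~\eqref{eq:mid}.
\end{proof}

To compare $D$ with the norm we use the following results of T.~Figiel and of Z.~B.~Xu and G.~F.~Roach.

\begin{theorem}[\cite{Figiel} and Theorems~1 and~2 in~\cite{XR}]
For $0<t\le\tau$, with $\tau\le2$ in the first inequality,
\begin{equation}\label{eq:figiel}
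\delta_X(t)/t^2\le C\delta_X(\tau)/\tau^2,\qquad \rho_X(\tau)/\tau^2\le C\rho_X(t)/t^2 .
\end{equation}
Moreover, with $R=\max\{\|x\|,\|y\|\}>0$ and $R_t=\max\{\|x\|,\|x+th\|\}>0$,
\[
\Delta(x,y)\ge cR^2\delta_X\Big(\frac{\|x-y\|}{2R}\Big),\qquad
D(x+h,x)\le C\int_0^1R_t^2\,\rho_X\Big(\frac{t\|h\|}{R_t}\Big)\frac{\mathrm{d}t}{t}.
\]
\end{theorem}

In particular, $\delta_X(t)\le Ct^2$ and $\rho_X(t)\ge ct^2$ for $t\le 1$. Inserting~\eqref{eq:figiel} into the last two inequalities, and using~\eqref{eq:mid} and the convexity of $\rho_X$, we get for $x,y,h\in B_X$
\begin{equation}\label{eq:Dbounds}
D(x,y)\ge c\,\frac{\delta_X(t)}{t^2}\|x-y\|^2\ \text{ if }0<4t\le\|x-y\|,\qquad D(x+h,x)\le C\rho_X(\|h\|).
\end{equation}

\section{A Cauchy--Schwarz modulus for the Bregman distance}

\begin{definition}
For $s>0$ we set
\[
\Lambda_X(s)=\sup\big\{|\langle j(x)-j(y),z-w\rangle|\colon x,y,z,w\in B_X,\ D(x,y)\le s,\ D(z,w)\le s\big\}.
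\]
We say that $X$ satisfies the \emph{Osgood condition} if~\eqref{eq:osgood} holds.
\end{definition}

The function $\Lambda_X$ is nondecreasing, and $s\le\Lambda_X(s)\le4$ for $s\le1$. In a Hilbert space $\Lambda_X(s)=2s$ for $s\le1$, by the Cauchy--Schwarz inequality.

\begin{proposition}\label{prop:basic}
The modulus $\Lambda_X$ has the following properties.
\begin{enumerate}[(i)]
\item If $x,y,z,w\in B_X$, $D(x,y)\le s$, $D(z,w)\le t$ and $s\le t$, then
\[
|\langle j(x)-j(y),z-w\rangle|\le\sqrt{t/s}\;\Lambda_X(s).
\]
\item $\Lambda_{X^*}=\Lambda_X$.
\item $\Lambda_X\le\Lambda_{\ell_2(X)}\le6\Lambda_X$ and $\Lambda_{X\oplus_2Y}\le\Lambda_X+\Lambda_Y$.
\end{enumerate}
\end{proposition}

\begin{proof}
For (i), multiply $z$ and $w$ by $\sqrt{s/t}$. Assertion (ii) follows from $D(x,y)=D(j(y),j(x))$. Since $D$ is additive over coordinates, only the bound $6\Lambda_X$ in (iii) needs an argument. Let $x,y,z,w$ be as in the definition of $\Lambda_{\ell_2(X)}(s)$ and set
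\[
c_i=\|x_i\|^2+\|y_i\|^2+\|z_i\|^2+\|w_i\|^2+\big(D(x_i,y_i)+D(z_i,w_i)\big)/s .
\]
Then $\sum c_i\le6$. Dividing the $i$-th coordinates by $\sqrt{c_i}$ shows that $|\langle j(x_i)-j(y_i),z_i-w_i\rangle|\le c_i\Lambda_X(s)$.
\end{proof}

\begin{proposition}\label{prop:moduli}
For all sufficiently small $s,t>0$,
\begin{enumerate}[(i)]
\item $\Lambda_X(s)\le Cs\sqrt{\rho_X(s)/\delta_X(s)}$,
\item $\Lambda_X(s)\ge t\sqrt s/2$ if $s\ge4\delta_X(t)$,
\item $\Lambda_X(s)\ge s^{3/2}/t$ if $s\le\rho_X(t)/8$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $x,y\in B_X$ and $D(x,y)\le s$. Either $\|x-y\|<4s$, or~\eqref{eq:Dbounds} applies with $t=s$. In both cases $\|x-y\|\le Cs^{3/2}/\sqrt{\delta_X(s)}$. The number $\tau=s^{3/2}/\sqrt{\rho_X(s)}$ lies in $[s,1]$, and $\rho_X(\tau)\le Cs$ by~\eqref{eq:figiel}. Taking the supremum over $\|h\|=\tau$ in~\eqref{eq:three} and using~\eqref{eq:Dbounds}, we obtain
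\begin{equation}\label{eq:jclose}
\|j(x)-j(y)\|\le Cs/\tau=C\sqrt{\rho_X(s)/s}.
\end{equation}
The product of these two bounds gives (i).

Next let $z,w\in B_X$ and $D(z,w)\le s$. Choosing $y=0$ and $\|x\|=\sqrt s$ in the definition shows $\Lambda_X(s)\ge\sqrt s\|z-w\|$. By duality, also $\Lambda_X(s)\ge\sqrt s\|j(z)-j(w)\|$.

For (ii), take $z,z'\in S_X$ with $\|z-z'\|\ge t$ whose midpoint $w$ has norm at least $1-2\delta_X(t)$. Then $\|z-w\|\ge t/2$, and $D(z,w)\le4\delta_X(t)$ by~\eqref{eq:par}.

For (iii), use~\eqref{eq:par} to find $x,h\in S_X$ with $D(x+th,x)\ge\rho_X(t)/2$. By continuity there is $\tau\le t$ such that $z=(x+\tau h)/2$ and $w=x/2$ satisfy $D(z,w)=s$. Then $s\le\Delta(z,w)\le t\|j(z)-j(w)\|$.
\end{proof}

\begin{corollary}\label{cor:moduli}
The Osgood condition holds if
\[
\int_0^1\sqrt{\frac{\delta_X(t)}{\rho_X(t)}}\;\frac{\mathrm{d}t}{t}=\infty .
\]
If $X$ is $2$-smooth or $2$-convex, the converse is also true.
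\end{corollary}

\begin{proof}
The first claim follows from Proposition~\ref{prop:moduli}(i). Suppose that the integral is finite. If $X$ is $2$-smooth, set $s_i=4\delta_X(2^{-i})$. Then $\sum2^i\sqrt{s_i}<\infty$, and by (ii) the integral of $1/\Lambda_X$ over $[s_{i+1},s_i]$ is at most $2^{i+3}\sqrt{s_i}$ for large $i$. If $X$ is $2$-convex, set $s_i=\rho_X(2^{-i})/8$. Then $\sum2^{-i}/\sqrt{s_i}<\infty$, and by (iii) the corresponding integral is at most $2^{1-i}/\sqrt{s_{i+1}}$.
\end{proof}

The next two examples locate the Osgood condition among the classical properties of norms. In both we write $L(t)=\log(e/t)$ for $0<t\le1$ and $L(t)=1$ for $t\geq1$.

\begin{example}\label{ex:orlicz}
Let $\alpha>0$ and $\omega=L^\alpha$. Let $\Phi$ be the even function with $\Phi(0)=\Phi'(0)=0$ and $\Phi''(t)=\omega(|t|)$. Denote by $X_\alpha$ the Orlicz sequence space with unit ball $\{F\le1\}$, where $F(x)=\sum\Phi(x_i)$. We show that \emph{$X_\alpha$ is not isomorphic to a Hilbert space, and satisfies the Osgood condition if and only if $\alpha\le2$.}

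The function $\omega$ is nonincreasing, and $\omega(\tau t)\le\omega(\tau)\omega(t)$ for $\tau\le1$. From $\Phi(t)=t^2\int_0^1(1-r)\omega(r|t|)\,\mathrm{d}r$ we see that $\Phi(t)\asymp t^2\omega(|t|)$ and
\[
\tau^2\Phi(t)\le\Phi(\tau t)\le\tau^2\omega(\tau)\Phi(t)\qquad(0<\tau\le1).
\]
Hence $\|x\|^2\le F(x)$ for $\|x\|\le1$, and $\|x\|\le F(x)\le\|x\|^2$ for $\|x\|\ge1$. Since $\Phi(t)/t^2\to\infty$ as $t\to0$, we have $n^{-1/2}\|\pm e_1\pm\dots\pm e_n\|\to\infty$. So $X_\alpha$ is not of type $2$.

Let $x,y$ be unit vectors, $\varepsilon=\|x-y\|>0$, $k=(x-y)/\varepsilon$ and $z_i=\max\{|x_i|,|y_i|\}$. The indices with $|k_i|\le z_i/4$ contribute at most $1/2$ to $F(k)=1$. For the other indices $\omega(z_i)\ge c\,\omega(|k_i|)$. Therefore
\[
1-\|\tfrac{x+y}2\|^2\ge1-F(\tfrac{x+y}2)\ge\frac{\varepsilon^2}8\sum_{k_i\neq0}\omega(z_i)k_i^2\ge c\varepsilon^2,
\]
that is, $X_\alpha$ is $2$-convex.

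Next, $\Phi(a+b)-\Phi(a)-\Phi'(a)b\le2|b|\Phi'(|b|/2)\le4\Phi(b)$. The functional $(\Phi'(x_i))_i$ attains its norm at the unit vector $x$. For $h$ in its kernel with $\|h\|\le\tau\le1$ we get
\[
1\le\|x+h\|\le F(x+h)\le1+4\tau^2\omega(\tau).
\]
Every unit vector has the form $y=bx+h$ with $|b|\le1$ and $h$ in this kernel, $\|h\|\le2$. Thus $\|x\pm\tau y\|\le(1\pm\tau b)(1+64\tau^2\omega(\tau))$ for $\tau\le1/4$. On the other hand, if $\Phi(a)=1$, then $\|ae_1\pm\tau ae_2\|^2\ge1+\Phi(\tau a)$. Hence $\rho_{X_\alpha}(\tau)\asymp\tau^2L(\tau)^\alpha$, and the claim follows from Corollary~\ref{cor:moduli}.
\end{example}

\begin{example}\label{ex:plane}
For $\alpha,\beta\ge0$ let $E_{\alpha,\beta}$ be $\mathbb R^2$ with the smooth and strictly convex norm
\[
\|x\|=\int_0^\pi|x_1\sin t-x_2\cos t|\,\omega(t)\,\mathrm{d}t,\qquad\omega(t)=\frac{L(|\sin2t|)^\alpha}{L(|\cos2t|)^\beta}.
\]
If $x,y$ are unit vectors with polar angles $\varphi,\theta$ and $\varepsilon=|\varphi-\theta|\le1$, then $\|x-y\|\asymp\varepsilon$ and
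\[
j(x)-j(y)=2\int_\theta^\varphi(-\sin t,\cos t)\,\omega(t)\,\mathrm{d}t,\qquad D(x,y)\asymp\int_\theta^\varphi\sin(\varphi-t)\,\omega(t)\,\mathrm{d}t .
\]
Thus $\|j(x)-j(y)\|\le C\varepsilon L(\varepsilon)^\alpha$ and $D(x,y)\ge c\varepsilon^2L(\varepsilon)^{-\beta}$. Since $2-\|x+y\|=D(x,m)+D(y,m)$ for the normalised midpoint $m$, these estimates give
\begin{equation}\label{eq:plane}
\rho_{E_{\alpha,\beta}}(t)\le Ct^2L(t)^\alpha,\qquad\delta_{E_{\alpha,\beta}}(t)\ge ct^2L(t)^{-\beta}.
\end{equation}
Now let $y,x,w,z$ be the unit vectors with polar angles
\[
0,\qquad c_0\sqrt s\,L(s)^{-\alpha/2},\qquad\tfrac\pi4,\qquad\tfrac\pi4+c_0\sqrt s\,L(s)^{\beta/2}.
\]
If $c_0$ is small, then $D(x,y)\le s$ and $D(z,w)\le s$. The vector $j(x)-j(y)$ has length of order $\sqrt sL(s)^{\alpha/2}$, and its direction tends to that of $(0,1)$ as $s\to0$. The vector $z-w$ has length of order $\sqrt sL(s)^{\beta/2}$, and by symmetry its direction tends to that of $(-1,1)$. Together with Proposition~\ref{prop:moduli}(i) this shows that
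\[
\Lambda_{E_{\alpha,\beta}}(s)\asymp sL(s)^{(\alpha+\beta)/2}
\]
and that both bounds in~\eqref{eq:plane} are of the exact order. So \emph{$E_{\alpha,\beta}$ satisfies the Osgood condition if and only if $\alpha+\beta\le2$.}

In particular the condition fails for $E_{2,2}$, while it holds for $E_{2,0}\oplus_2E_{0,2}$ by Proposition~\ref{prop:basic}(iii). Yet both spaces have $\delta(t)\asymp t^2L(t)^{-2}$ and $\rho(t)\asymp t^2L(t)^2$. For the direct sum this follows from~\eqref{eq:par} by applying~\eqref{eq:Dbounds} in each summand.
\end{example}

\section{Convergence behaviour under the Osgood condition}

\begin{definition}
Let $(M_i)_{i\in J}$ be a family of closed subspaces, and let $x_n=(I-P_{M_{i(n)}})x_{n-1}$ for $n\ge1$. We call the sequence $(x_n)_{n=0}^\infty$ \emph{almost cyclic} if, for some $r$, every $i\in J$ occurs among any $r$ consecutive indices $i(n)$. We call it \emph{weakly greedy} if there is $\theta\in(0,1]$ such that
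\[
\|x_{n-1}\|^2-\|x_n\|^2\ge\theta\big(\|x_{n-1}\|^2-\dist(x_{n-1},M_i)^2\big)\qquad(n\ge1,\ i\in J).
\]
\end{definition}

A \emph{dictionary} is a set of unit vectors with dense linear span. The residuals of the \emph{X-greedy algorithm} are the weakly greedy sequences with $\theta=1$ for the lines spanned by the elements of a dictionary. The algorithm is said to converge if all these sequences tend to zero.

In the next proof we look for times at which $j(x_n)$ almost annihilates $x_0-x_n$. This idea goes back to Jones~\cite{Jones}; see~\cite{Sakai} for products of orthogonal projections and~\cite{GK} for Banach spaces.

\begin{theorem}\label{thm:conv}
Let $X$ satisfy the Osgood condition, and let $Z$ be the closed linear span of the subspaces $M_i$. Then every almost cyclic sequence and every weakly greedy sequence converges to $x_0-P_Zx_0$.
\end{theorem}

\begin{proof}
We may assume $\|x_0\|\le1$. By~\eqref{eq:orth},
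\[
d_n:=D(x_{n-1},x_n)=\tfrac12\big(\|x_{n-1}\|^2-\|x_n\|^2\big),
\]
so $(d_n)$ is summable. Set $b_n=d_n+\dots+d_{n+r-1}$ in the almost cyclic case, and $b_n=d_n/\theta$ and $r=1$ in the weakly greedy case. For every $n\ge0$ and $i\in J$ there are points $z_0=x_n,z_1,\dots,z_\nu\in B_X$ with
\begin{equation}\label{eq:chain}
\nu\le r,\qquad D(z_{\mu-1},z_\mu)\le b_{n+1}\quad(1\le\mu\le\nu),\qquad j(z_\nu)\in M_i^\perp .
\end{equation}
Indeed, take $z_\mu=x_{n+\mu}$ in the first case and $z_1=(I-P_{M_i})x_n$ in the second.

For $s>0$ let $n=n(s)\ge0$ be the first index with $b_{n+1}\le s$. If $1\le k\le n$, then $b_k>s$ and $b_k\ge d_k$. Applying Proposition~\ref{prop:basic}(i) along the chain~\eqref{eq:chain} for $i=i(k)$ gives
\[
|\langle j(x_n),x_{k-1}-x_k\rangle|\le r\sqrt{b_k/s}\;\Lambda_X(s).
\]
Summing over $k$, we find
\[
|\langle j(x_{n(s)}),x_0-x_{n(s)}\rangle|\le r\Lambda_X(s)H(s),\qquad\text{where }H(s)=\sum_{k\colon b_k>s}\sqrt{b_k/s}.
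\]
Now $\int_0^\infty H(s)\,\mathrm{d}s=2\sum b_k<\infty$. Hence the Osgood condition provides $s_m\to0$ with $\Lambda_X(s_m)H(s_m)\to0$.

After passing to a subsequence, $j(x_{n(s_m)})$ has a weak limit $y$ and $\|x_{n(s_m)}\|$ has a limit $\ell\ge\|y\|$. By~\eqref{eq:chain} and~\eqref{eq:jclose}, the distance of $j(x_{n(s_m)})$ to each $M_i^\perp$ tends to zero. So $y\in Z^\perp$, and
\[
\ell^2=\lim_m\langle j(x_{n(s_m)}),x_{n(s_m)}\rangle=\langle y,x_0\rangle\le\ell\dist(x_0,Z).
\]
The norms $\|x_n\|$ are nonincreasing, so $(x_n)$ is a minimising sequence for the norm on $x_0+Z$. By uniform convexity it converges to the minimiser $x_0-P_Zx_0$.
\end{proof}

\section{Construction of divergent sequences}

\emph{In this section we assume that the Osgood condition fails}, and we write $\Lambda=\Lambda_X$. Since $\Lambda$ is nondecreasing,
\begin{equation}\label{eq:sum}
\sum_{l=1}^\infty\frac{2^{-l}}{\Lambda(2^{-l})}<\infty\qquad\text{and}\qquad\lim_{s\to0}\frac{s}{\Lambda(s)}=0 .
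\end{equation}
Like the Hilbert space examples for two convex sets in~\cite{Hundal} and for three subspaces in~\cite{KM}, our sequence will move slowly along an orthonormal system. We construct the numbers $\langle j(x_n),x_k\rangle$ first and read off the subspaces afterwards. In terms of these numbers, the conditions defining the algorithm are linear.

Sequences are indexed by $\mathbb N_0$, and $(u\otimes v)(n,k)=u(n)v(k)$. A sequence \emph{decays geometrically} if it is $O(q^n)$ for some $q<1$.

\begin{definition}
A kernel $G\colon\mathbb N_0^2\to\mathbb R$ is \emph{admissible} if $G(n,k)=\langle j(x_n),x_k\rangle$ for a sequence $(x_n)$ in $\ell_2(X)$ each coordinate of which decays geometrically in $n$, at a rate which may depend on the coordinate. The \emph{defect} of a kernel $G$ is the function
\[
\partial G(n,k)=G(n,k)-G(n,k-1)\quad\text{on}\quad\Omega=\{(n,k)\colon n,k\ge1,\ n\equiv k\bmod2\}.
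\]
The \emph{cost} $[R]\in[0,\infty]$ of a function $R$ on $\Omega$ is the infimum of $\sum_iT_i\|u_i\|_\infty\|v_i\|_\infty$ over all representations $R=\sum_{i=1}^\infty u_i\otimes v_i$ on $\Omega$ in which $T_i\ge1$ and $u_i,v_i$ are supported in $[0,T_i]$.
\end{definition}

The cost is countably subadditive. The kernel $u\otimes u$ is admissible if $u$ decays geometrically. A countable combination of admissible kernels with nonnegative coefficients is admissible as soon as it is finite on the diagonal: place suitable multiples of the sequences on disjoint sets of coordinates. In particular, for $0<q<1$ the kernel
\[
B_q(n,k)=q^{n+k}\Big(\mathbf 1_{n\equiv k\bmod 2}+\frac q{1-q}\Big)
\]
is admissible, and one checks directly that $\partial B_q=0$.

\begin{lemma}\label{lem:orbit}
If $G(n,k)=\langle j(x_n),x_k\rangle$ and $\partial G=0$, then $(x_n)$ satisfies~\eqref{eq:alt} for
\[
M=\overline{\operatorname{span}}\{x_{k-1}-x_k\colon k\text{ odd}\},\qquad N=\overline{\operatorname{span}}\{x_{k-1}-x_k\colon k\ge2\text{ even}\}.
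\]
\end{lemma}

\begin{proof}
The assumption says that $j(x_n)\in M^\perp$ for odd $n$ and $j(x_n)\in N^\perp$ for even $n\ge2$. Now use~\eqref{eq:orth}.
\end{proof}

The geometry of $X$ enters only through the next lemma, which produces kernels with one large nonsymmetric term.

\begin{lemma}\label{lem:block}
Let $\Lambda(s)\ge8s$. There are $\lambda\ge\Lambda(s)/128$ and $\mu_1,\mu_2,\mu_3\in[0,s]$ such that
\[
K_{u,v}=|u|\otimes|u|+|v|\otimes|v|+\lambda\,u\otimes v+\mu_1\,u\otimes u+\mu_2\,v\otimes v+\mu_3\,v\otimes u
\]
is admissible for all geometrically decaying real sequences $u,v$ with disjoint supports.
\end{lemma}

\begin{proof}
Choose $x,y,z,w$ which realise at least half of the supremum $\Lambda(s)$. Replace $z$ by $(z+w)/2$ and, if necessary, interchange $z$ and $w$. By~\eqref{eq:mid}, with $h=z-w$ we then have
\[
\|h\|\le1,\qquad\Delta(z,w)\le s,\qquad\kappa:=\langle j(y)-j(x),h\rangle\ge\Lambda(s)/4\ge2s .
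\]
By~\eqref{eq:three}, $\Delta(x+th,x)\ge t\kappa-s$. So there is $t$ with $0<t\le2s/\kappa\le1$ and $\Delta(x+th,x)=s$. Put $a_1=x+th$, $a_{-1}=x$, $b_1=z$ and $b_{-1}=w$. For $\varepsilon=\pm1$ write
\[
a_\varepsilon=\bar a+\varepsilon a,\quad j(a_\varepsilon)=\bar a^*+\varepsilon a^*,\quad b_\varepsilon=\bar b+\varepsilon b,\quad j(b_\varepsilon)=\bar b^*+\varepsilon b^* .
\]
Then $a=tb=th/2$. Hence $\langle a^*,a\rangle$, $\langle b^*,b\rangle$ and $\langle b^*,a\rangle$ lie in $[0,s/4]$, whereas
\[
\langle a^*,b\rangle=s/(4t)\ge\Lambda(s)/32 .
\]
Moreover $\langle\bar a^*,\bar a\rangle$ and $\langle\bar b^*,\bar b\rangle$ are at most $4$.

Choose signs $\sigma(n)$ with $u=\sigma|u|$ and $v=\sigma|v|$. For $\varepsilon,\eta=\pm1$ set
\[
x_n^{\varepsilon,\eta}=|u(n)|\,a_{\varepsilon\sigma(n)}+\varepsilon\eta\,|v(n)|\,b_{\eta\sigma(n)}\in X .
\]
At most one of the two summands is nonzero, so $j$ may be applied termwise. The average of $\langle j(x_n^{\varepsilon,\eta}),x_k^{\varepsilon,\eta}\rangle$ over the four choices of signs is therefore the admissible kernel
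\begin{multline*}
\langle\bar a^*,\bar a\rangle\,|u|\otimes|u|+\langle\bar b^*,\bar b\rangle\,|v|\otimes|v|+\langle a^*,b\rangle\,u\otimes v\\
+\langle a^*,a\rangle\,u\otimes u+\langle b^*,b\rangle\,v\otimes v+\langle b^*,a\rangle\,v\otimes u .
\end{multline*}
Divide by $4$ and add suitable nonnegative multiples of $|u|\otimes|u|$ and $|v|\otimes|v|$.
\end{proof}

We apply this lemma in two ways. With $u$ and $v$ supported on the two parity classes, it removes any defect of finite cost. Here and below we use that every sequence with values in $[-1,1]$ can be written as $\sum_{i\ge1}2^{-i}a_i$, where the sequences $a_i$ take the values $\pm1$.

\begin{lemma}\label{lem:correct}
If $[R]<\infty$, there is an admissible kernel $G$ with $\partial G=R$ and $G(n,n)\to0$.
\end{lemma}

\begin{proof}
By~\eqref{eq:sum} we can fix $s\le 1$ such that Lemma~\ref{lem:block} applies with $\lambda\ge6s$. Let $1/2\le q<1$. By an \emph{atom} we mean a function
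\[
A(n,k)=q^{n+k}\mathbf 1_P(n)a(n)b(k)
\]
on $\Omega$, where $P$ is a parity class and $a,b$ take the values $\pm1$. The negative of an atom is an atom. Given $A$, set
\[
u(n)=q^n\mathbf 1_P(n)a(n),\qquad v(n)=-q^n(1-\mathbf 1_P(n))\,b(n+1).
\]
Then $q\,\partial(u\otimes v)=A$. The functions $A_1=\partial(u\otimes u)$, $A_2=\partial(v\otimes v)$ and $A_3=q\,\partial(v\otimes u)$ are atoms as well. The kernel
\[
G_A=\frac q\lambda\big(B_q+\lambda\,u\otimes v+\mu_1u\otimes u+\mu_2v\otimes v+\mu_3v\otimes u\big)
\]
is admissible, because the bracket equals $K_{u,v}+q^{n+k+1}/(1-q)$. It satisfies $G_A(n,n)\le Cq^{2n}/(1-q)$ and
\[
A=\partial G_A+\frac{q\mu_1}\lambda(-A_1)+\frac{q\mu_2}\lambda(-A_2)+\frac{\mu_3}\lambda(-A_3).
\]
The last three coefficients are nonnegative and add up to at most $1/2$. We apply the same identity to the atoms $-A_i$ and continue. After $m$ steps the remaining atoms have total coefficient at most $2^{-m}$, and the kernels used have total coefficient at most $2$. In the limit, $A=\partial G$ with $G$ admissible and $G(n,n)\le Cq^{2n}/(1-q)$, where $C$ does not depend on $q$ or $A$.

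Now let $u,v$ be any sequences which are bounded by $1$ and supported in $[0,T]$. Take $q=1-1/(2T)$, so that $q^n\ge1/2$ for $n\le T$. Expanding $u(n)/(2q^n)$ and $v(n)/(2q^n)$ into sign sequences writes $u\otimes v$ as a nonnegative combination of atoms with total coefficient $8$. So $u\otimes v=\partial G$ on $\Omega$, with $G$ admissible and $G(n,n)\le CTe^{-n/T}$.

Finally, sum over a representation of $R$ of finite cost. We get $R=\partial G$ with
\[
G(n,n)\le C\sum_iT_i\|u_i\|_\infty\|v_i\|_\infty e^{-n/T_i},
\]
which tends to zero by dominated convergence.
\end{proof}

With $u$ and $v$ supported far from each other, Lemma~\ref{lem:block} lowers the cost of a defect by a factor of order $s/\Lambda(s)$.

\begin{lemma}\label{lem:far}
Let $\Lambda(s)\ge8s$ and $T\ge1/s$. Let $u,v$ be bounded by $1$ and supported in subsets of $[0,T]$ whose distance is at least $1/(4s)$. Then there is an admissible kernel $G$ with
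\[
[\partial G-u\otimes v]\le CT\frac s{\Lambda(s)}\qquad\text{and}\qquad G(n,n)\le\frac Cs\,\mathbf 1_{n\le2T},
\]
where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
On $\Omega$ we have $u\otimes v=\sum_P(\mathbf 1_Pu)\otimes(\mathbf 1_Pv)$, where $P$ runs over the two parity classes. So we may assume that $u$ and $v$ are nonzero and supported in the same class. Then $\partial(u\otimes v)=u\otimes v$. The sequences
\[
\varphi(n)=\big(1-8s\dist(n,\supp u)\big)_+,\qquad\psi(n)=\big(1-8s\dist(n,\supp v)\big)_+
\]
are $8s$-Lipschitz and have disjoint supports. These supports lie in $[0,2T-1]$, since $T\ge1/s\ge2$. Write $u=\sum2^{-i}u_i$ and $v=\sum2^{-i}v_i$ with $|u_i|=\varphi$ and $|v_i|=\psi$, and put
\[
G=\frac1\lambda\sum_{i,m\ge1}2^{-i-m}K_{u_i,v_m}.
\]
The terms $\lambda u_i\otimes v_m$ contribute exactly $u\otimes v$. The defects of $\varphi\otimes\varphi$ and $\psi\otimes\psi$ cost at most $2T\cdot8s$ each. The defects of the other three terms of $K_{u_i,v_m}$ cost at most $2T\cdot2s$ each. Hence $[\partial G-u\otimes v]\le44Ts/\lambda$. Finally, $G(n,n)\le(1+s)/\lambda$, and $G(n,n)=0$ for $n>2T$.
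\end{proof}

\begin{theorem}\label{thm:div}
If $X$ fails the Osgood condition, there are closed subspaces $M,N\subset\ell_2(X)$ and a sequence~\eqref{eq:alt} such that $x_n\to0$ weakly and $\|x_n\|\to1$. Moreover, $(x_n)_{n\ge1}$ is the sequence of residuals of the X-greedy algorithm for a dictionary in $\ell_2(X)$.
\end{theorem}

\begin{proof}
Fix $l_0\geq1$ such that $\Lambda(2^{-l})\ge8\cdot2^{-l}$ for $l\ge l_0$, and let $I_l=(4^l,4^{l+1}]$. Define unit vectors in $\ell_2$ by $\xi_n=e_{l_0}$ for $n\le4^{l_0}$ and
\[
\xi_n=\cos\theta_n\,e_l+\sin\theta_n\,e_{l+1},\qquad\theta_n=\frac\pi2\cdot\frac{n-4^l}{3\cdot4^l}\qquad(n\in I_l,\ l\ge l_0).
\]
The coordinates $f_i(n)=\langle\xi_n,e_i\rangle\in[0,1]$ have finite support, so $G_0(n,k)=\langle\xi_n,\xi_k\rangle$ is admissible. Its defect is $\sum_{l\ge l_0}R_l$, where $R_l(n,k)=\mathbf 1_{I_l}(k)\langle\xi_n,\xi_k-\xi_{k-1}\rangle$. We first cancel each $R_l$ up to a small cost.

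Fix $l\ge l_0$ and set $s=2^{-l}$, $T=16/s^2$ and $\chi=\mathbf 1_{[0,T]}$. The sequences $f_l$ and $f_{l+1}$ are $4s^2$-Lipschitz and supported in $[0,T]$. For $k\in I_l$ the vector $\xi_k-\xi_{k-1}$ lies in the span of $e_l,e_{l+1}$ and has norm at most $s^2$. Put
\[
g_i(k)=\mathbf 1_{I_l}(k)\big(f_i(k)-f_i(k-1)\big),\qquad g(k)=\mathbf 1_{I_l}(k)\langle\xi_k,\xi_k-\xi_{k-1}\rangle .
\]
Then $|g_i|\le s^2$, and $|g|\le s^4$ because $\langle\xi_k,\xi_k-\xi_{k-1}\rangle=\frac12\|\xi_k-\xi_{k-1}\|^2$. We have
\begin{equation}\label{eq:Rl}
R_l(n,k)=\chi(n)g(k)+\sum_{i=l}^{l+1}\chi(n)g_i(k)\big(f_i(n)-f_i(k)\big).
\end{equation}
The first term costs at most $16s^2$. In the term with index $i$ we replace $f_i$ by $sa_i$, where $a_i=\lfloor f_i/s\rfloor$. The error costs at most $2Ts^3=32s$. For integers $a,b\in[0,1/s]$ we have $a-b=(a-b)_+-(b-a)_+$ and
\[
(a-b)_+=\mathbf 1_{a=b+1}+\sum_{m=1}^{1/s-1}\mathbf 1_{a>m}\big(\mathbf 1_{b<m}+\mathbf 1_{b=m-1}\big).
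\]
We insert this with $a=a_i(n)$ and $b=a_i(k)$. The function $\mathbf 1_{a=b+1}$ is the average of $\varepsilon_a\varepsilon_{b+1}$ over all choices of signs $\varepsilon_0,\dots,\varepsilon_{1/s+1}$. So the terms coming from $\mathbf 1_{a=b+1}$ and $\mathbf 1_{b=a+1}$ cost at most $Ts^3=16s$ each.

What is left of~\eqref{eq:Rl} is a sum of at most $8/s$ terms $s^3u\otimes v$, where $u,v$ are bounded by $1$ and supported in $[0,T]$. In each term, $|a_i(n)-a_i(k)|\ge2$ for $n\in\supp u$ and $k\in\supp v$. This implies $|f_i(n)-f_i(k)|\ge s$, and hence $|n-k|\ge1/(4s)$. We apply Lemma~\ref{lem:far} to each pair $(-u,v)$, multiply by $s^3$ and add. The result is an admissible kernel $G_l$ with
\[
[R_l+\partial G_l]\le C\Big(2^{-l}+\frac{2^{-l}}{\Lambda(2^{-l})}\Big),\qquad G_l(n,n)\le C2^{-l}\,\mathbf 1_{n\le32\cdot4^l}.
\]

The kernel $G'=\sum_{l\ge l_0}G_l$ is admissible and $G'(n,n)\to0$. By~\eqref{eq:sum}, the defect of $G_0+G'$ has finite cost. So Lemma~\ref{lem:correct} gives an admissible $G''$ with $G''(n,n)\to0$ and $\partial(G_0+G'+G'')=0$. We set
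\[
G=(G_0+G'+G'')+\sum_{m\ge2}m^{-3}B_{1-1/m}.
\]
The last series is needed only for the greedy algorithm. Its defect is zero and its diagonal $\sum m^{-2}(1-1/m)^{2n}$ tends to zero. Identifying $\ell_2$ with a subspace of $\ell_2(X)$, we can thus realise $G$ by a sequence $x_n=(\xi_n,r_n)$ with $\|r_n\|\to0$. This sequence is weakly null, $\|x_n\|\to1$, and Lemma~\ref{lem:orbit} supplies $M$ and $N$.

It remains to construct the dictionary. By Lemma~\ref{lem:orbit}, admissible kernels with zero defect have nonincreasing diagonal. The summand with $m=n+1$ therefore shows that
\[
\|x_n\|^2-\|x_{n+1}\|^2\ge cn^{-3}\qquad(n\ge1).
\]
We may assume that all $x_n$ vanish in the first coordinate. Let $h\in\ell_2(X)$ be supported on finitely many of the other coordinates. Then $\langle j(x_n),h\rangle$ decays geometrically, so there is $\varepsilon_h>0$ with $\varepsilon_h^2\langle j(x_n),h\rangle^2<cn^{-3}$ for all $n\ge1$. For every unit vector $e$ supported on the first coordinate and every $t\in\mathbb R$,
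\[
\|x_n+t(e+\varepsilon_hh)\|^2\ge\|x_n\|^2+2t\varepsilon_h\langle j(x_n),h\rangle+t^2>\|x_{n+1}\|^2 .
\]
The normalisations of all vectors $e+\varepsilon_hh$, together with the unit vectors of $M$ and $N$, form a dictionary. At $x_n$, $n\ge1$, one of the subspaces $M,N$ gives no decrease of the norm, and the other gives the unique optimal residual $x_{n+1}$. The remaining elements of the dictionary do strictly worse.
\end{proof}

\section{Characterisation of convergence and of linear convergence}

\begin{theorem}\label{thm:main}
Let $X$ be a uniformly convex and uniformly smooth Banach space and let $1<p<\infty$. The following assertions are equivalent.
\begin{enumerate}[(i)]
\item $\int_0^1\mathrm{d}s/\Lambda_X(s)=\infty$.
\item The sequence $((I-P_N)(I-P_M))^nx$ converges in norm for all closed subspaces $M,N\subset\ell_2(X)$ and all $x\in\ell_2(X)$.
\item The sequence $(\Pi_N^p\Pi_M^p)^nx$ converges in norm for all closed subspaces $M,N\subset\ell_2(X)$ and all $x\in\ell_2(X)$.
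\item The X-greedy algorithm converges for every dictionary in $\ell_2(X)$.
\end{enumerate}
If they hold, then for all closed subspaces $M_1,\dots,M_r$ of $X$ or of $\ell_2(X)$ and all points $x$ of that space,
\[
\big((I-P_{M_r})\cdots(I-P_{M_1})\big)^nx\to x-P_{\overline{M_1+\dots+M_r}}\,x,\qquad\big(\Pi^p_{M_r}\cdots\Pi^p_{M_1}\big)^nx\to\Pi^p_{M_1\cap\dots\cap M_r}x .
\]
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:basic}, the Osgood condition holds for all or for none of the spaces $X$, $X^*$, $\ell_2(X)$ and $\ell_2(X)^*=\ell_2(X^*)$.

Suppose that it holds. Theorem~\ref{thm:conv} gives (ii), (iv) and the first limit. Apply the same theorem to the annihilators $M_i^\perp$, whose closed span is $(M_1\cap\dots\cap M_r)^\perp$. By~\eqref{eq:alber} this gives the second limit and (iii).

Suppose that it fails. Then Theorem~\ref{thm:div} shows that (ii) and (iv) fail. Applied to $X^*$, it shows that (iii) fails, by~\eqref{eq:alber} and the continuity of $j_p$.
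\end{proof}

\begin{corollary}
Say that \emph{von~Neumann's theorem holds} in a space if~\eqref{eq:alt} converges to $x-P_{\overline{M+N}}x$ for all $M$, $N$ and $x$. Among uniformly convex and uniformly smooth spaces there are
\begin{enumerate}[(i)]
\item a space not isomorphic to a Hilbert space in which von~Neumann's theorem holds,
\item a $2$-convex space isomorphic to $\ell_2$, with $\rho(t)\le Ct^2\log^3(e/t)$ for $t\le1$, in which it fails,
\item two spaces isomorphic to $\ell_2$ whose moduli of convexity are of the same order, as are their moduli of smoothness, such that it holds in exactly one of them.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i) take $X_\alpha$ from Example~\ref{ex:orlicz} with $0<\alpha\le2$. With the planes of Example~\ref{ex:plane}, take $\ell_2(E_{3,0})$ for (ii), and $\ell_2(E_{2,2})$ and $\ell_2(E_{2,0}\oplus_2E_{0,2})$ for (iii). Here we use that the moduli of convexity and smoothness of $\ell_2(X)$ are equivalent to those of $X$, see~\cite{Figiel}.
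\end{proof}

The modulus $\Lambda_X$ also decides when the convergence for closed sums is linear, that is, when the error is $O(q^n)$ for some $q<1$. The implication (ii)$\Rightarrow$(iii) below is due to Bargetz and Medjic.

\begin{theorem}
For a uniformly convex and uniformly smooth Banach space $X$ the following assertions are equivalent.
\begin{enumerate}[(i)]
\item $\Lambda_X(s)=O(s)$ as $s\to0$.
\item $X$ is $2$-convex and $2$-smooth.
\item In $\ell_2(X)$, every sequence~\eqref{eq:alt} for which $M+N$ is closed converges linearly.
\end{enumerate}
\end{theorem}

\begin{proof}
Proposition~\ref{prop:moduli} shows that (i) and (ii) are equivalent. By Proposition~\ref{prop:basic} they pass to $\ell_2(X)$, so they imply (iii) by~\cite[Corollary~5.5]{BM}.

Suppose that (ii) fails, and let $0<\eta<1$. By~\eqref{eq:par} and~\eqref{eq:mid}, the quotients $\Delta(x,y)/\|x-y\|^2$ do not lie between two positive constants. So for some $x\in X$ and $a\in S_X$, the increasing function $g(t)=\langle j(x+ta),a\rangle$ has average slope less than $\eta/2$ or greater than $1/\eta$ on some interval. In the first case, $g'$ exists and is less than $\eta/2$ at some point. In the second case, $g(t)-t/\eta$ attains its minimum over the interval at a point other than the right endpoint. Translating $x$, we may assume that this point is $0$.

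The function $\gamma(t)=g(t)-g(-t)$ is an odd increasing homeomorphism of $\mathbb R$. Let $\chi=\gamma$ in the first case and $\chi=\gamma^{-1}$ in the second. Then $\chi(t)\le\eta t$ on some interval $[0,t_0]$ with $t_0>0$. The recursion $t_n+\chi(t_n)=t_{n-1}-\chi(t_{n-1})$ defines a sequence which decreases to zero and satisfies
\[
t_n\ge\Big(\frac{1-\eta}{1+\eta}\Big)^nt_0 .
\]
Let $(\sigma_n,\tau_n)$ be $(t_n,(-1)^n\chi(t_n))$ in the first case and $((-1)^n\chi(t_n),t_n)$ in the second, and set
\[
x_n=(x+\sigma_na,\ x-\sigma_na,\ \tau_n)\in X\oplus_2X\oplus_2\mathbb R .
\]
Then $x_{n-1}-x_n$ is a multiple of $(a,-a,(-1)^{n-1})$. The value of $j(x_n)$ on this vector is $\gamma(\sigma_n)+(-1)^{n-1}\tau_n=0$. So $(x_n)$ satisfies~\eqref{eq:alt} for the lines spanned by $(a,-a,\pm1)$, and the distance of $x_n$ from the limit is at least $t_n$.

Now form the $\ell_2$-sum of these examples for $\eta=1/k$, $k\ge2$, scaled so that the starting points are square summable. In each summand the two lines span a Euclidean plane and meet at an angle independent of $k$. Hence the sum of the two resulting subspaces is closed. For every $k$ the error is bounded below by a positive multiple of $(\frac{k-1}{k+1})^n$, so (iii) fails.
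\end{proof}

\end{document}
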